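\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tth}{\tilde\theta}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cD}{\mathcal{D}}

\title{The critical radius of the Semi-Online Step\\ in online logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Semi-Online Step (SOS) was designed as an approximation of Follow The Leader (FTL) for logistic regression that needs no projection and no radius. We determine when this approximation is valid. For covariates in the unit ball of $\R^d$, $d\ge2$, and prior variance $p$, SOS has a finite critical radius, equal to $\log(1/p)+O_d(\log\log(1/p))$ as $p\to0$. If the leaders remain in a smaller ball, SOS has logarithmic regret. In a slightly larger ball, there is a sequence on which FTL has logarithmic regret, while SOS diverges and has regret at least $n^{1/2-o(1)}$. On stationary ergodic data there is no such restriction. In the well-specified model, the gap between SOS and FTL is then asymptotically $\log n$ times Firth's bias correction.
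\end{abstract}

\section{Introduction}

In online logistic regression, a learner chooses $\theta_t\in\R^d$, receives a covariate $X_t\in\R^d$ with a label $y_t\in\{-1,1\}$, and pays $\ell_t(\theta_t)$, where
\[
\ell_t(\theta)=\log\big(1+\exp(-y_t\theta^TX_t)\big).
\]
Its regret against $u\in\R^d$ is $R_n(u)=\sum_{t\le n}(\ell_t(\theta_t)-\ell_t(u))$. When $\|X_t\|\le1$ and a bound $B\ge\|u\|$ is given in advance, the Online Newton Step of \citet{HAK} has regret $O(de^B\log n)$. The factor $e^B$ cannot be made polynomial \citep{HKL}, unless the learner may choose $\theta_t$ after seeing $X_t$ \citep{Foster,JGR,DCZ}.

In order to dispense with $B$, \citet{VW19} introduced the Semi-Online Step (SOS). They derive it by linearizing the first-order condition of Follow The Leader (FTL) with a ridge penalty $\|\theta\|^2/(2p)$. They prove an $O(\log n)$ regret bound, with a constant that is exponential in the size of the iterates of SOS. The bound is therefore informative when these iterates remain bounded, and the derivation suggests that they do whenever the leaders do. But the linearization errors are never corrected, and nothing prevents them from adding up. We ask: \emph{does SOS follow the leader?}

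The answer depends on a radius hidden in $p$. Suppose that the leaders have norm at most $B$. If $B$ is slightly below $\log(1/p)$, then SOS stays within distance $1$ of the leader at all times, on every sequence. If $B$ is slightly above $\log(1/p)$, then SOS can escape to infinity and suffer polynomial regret, already in dimension two. So in the adversarial setting $p$ must be tuned to the exp-concavity constant $e^{-B}$, up to powers of $B$. This failure is not a consequence of the lower bounds of \citet{HKL}, since FTL has logarithmic regret on the same sequence.

The Extended Kalman Filter (EKF) is the cheaper variant of SOS in which past Hessians are not re-evaluated. \citet{BGP} and \citet{VW21} analyse a truncated version of it on i.i.d.\ data. \citet{VW19} asked whether their adversarial bound extends to the EKF. We show that it does not: the EKF can have linear regret inside an arbitrarily small ball. They also conjectured that the squared inverse exp-concavity constant in their bound for SOS can be reduced to its first power. We prove this for each fixed $p$.

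An SOS step is an Euler predictor without corrector, in the language of continuation methods \citep{AG}. It is also the insertion counterpart of the data removal update of \citet{Guo}, who bound the gradient residual after several removals by adding up the one-step bounds. \citet{RH} study the accuracy of a single Newton update, and \citet{Shang} the accumulation of errors in sequential removal. In our problem, adding up one-step bounds loses a factor $\log n$, and so controls SOS up to a finite horizon only. We remove this factor with a Hardy inequality for least squares whose weights are chosen afresh at each step. We know of no earlier time-uniform guarantee on the distance between SOS and FTL, and of no earlier example of divergence.

Section~\ref{sec:sos} compares SOS with the EKF and proves the improved regret bound. Section~\ref{sec:radius} states the main result, Theorem~\ref{thm:main}, and its counterpart for stationary data. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, and Section~\ref{sec:concl} lists open questions. The remaining proofs are in the appendices.

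\section{The Semi-Online Step and its residual}\label{sec:sos}

\subsection{Definition of the algorithm}

We assume throughout that $\|X_t\|\le1$. Let $\sigma(z)=1/(1+e^{-z})$. Given $p>0$, define
\[
F_t(\theta)=\frac{\|\theta\|^2}{2p}+\sum_{s=1}^t\ell_s(\theta),\qquad \theta^*_{t+1}=\arg\min_\theta F_t(\theta),\qquad t\ge0.
\]
We call $\theta_t^*$ the \emph{leader}; FTL is the algorithm that plays it. A sequence $(X_t,y_t)$ is \emph{$B$-bounded} if $\|\theta_t^*\|\le B$ for all $t$. Algorithm~\ref{alg:sos} is SOS started from $\tth_1=0$ and, in the notation of \citet{VW19}, from $\tilde P_1=pI$.

\begin{algorithm}[h]
\caption{Semi-Online Step}\label{alg:sos}
Set $\tth_1=0$. For $t=1,2,\ldots$:
\begin{enumerate}
\item Form $H_t=\nabla^2F_t(\tth_t)=I/p+\sum_{s\le t}\sigma'(\tth_t^TX_s)X_sX_s^T$.
\item Set $\tth_{t+1}=\tth_t+\delta_t$, where $\delta_t=-H_t^{-1}\nabla\ell_t(\tth_t)=y_t\,\sigma(-y_t\tth_t^TX_t)\,H_t^{-1}X_t$.
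\end{enumerate}
\end{algorithm}

Like \citet{VW19}, we measure the error of SOS by the \emph{residual} $S_t=\nabla F_{t-1}(\tth_t)$. We put $\Delta_t=S_{t+1}-S_t$ and $q_t=\delta_t^TH_t\delta_t$. Then $S_1=0$, and the $1/p$-strong convexity of $F_t$ gives
\begin{equation}\label{eq:basic}
\|\delta_t\|\le p,\qquad q_t\le p,\qquad \|\tth_t-\theta_t^*\|\le p\|S_t\|.
\end{equation}
We often use $|\sigma''|\le\sigma'$ and its consequence $\sigma'(z+h)\le e^{|h|}\sigma'(z)$, as in \citet{Bach}. We also use a \emph{scaling property}. The iterates and leaders for covariates $(rX_t)$ and parameter $p$ are $1/r$ times those for $(X_t)$ and $pr^2$, and the losses are the same.

\subsection{Comparison with the EKF}

The EKF iterates $\hat\theta_t$ obey the same recursion, with the weight $\sigma'(\hat\theta_s^TX_s)$ of each observation frozen when it arrives. The scaling property still holds. The next result, proved in Appendix~\ref{app:sos}, shows that freezing the weights leaves no safe radius.

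\begin{proposition}\label{prop:ekf}
For all $p,B>0$, there are $c_0>0$ and one-dimensional $B$-bounded sequences of arbitrarily large length $n$ on which $|\hat\theta_t|\le B$ for all $t$, and the EKF has regret at least $c_0n$ against some $u\in[-B,B]$.
\end{proposition}

\subsection{An improved regret bound for SOS and its proof}

From now on $R_n$ is the regret of SOS. Let $D=\max_{s\le t\le n}|\tth_t^TX_s|$. The constant $D$ of \citet{VW19} is defined with $s=t$ only, but the proof of their Proposition~3 uses it for all $s\le t$. In their Theorem~1, the factor of $\log n$ has order $d^{3/2}(\max_t\|\tth_t\|+\|u\|)e^{2D}$.

\begin{theorem}\label{thm:regret}
For every sequence, every $u\in\R^d$ and every $n\ge1$,
\[
R_n(u)-\frac{\|u\|^2}{2p}\ \le\ \frac{e^p}{2}(1+p+\|u\|)\sum_{t=1}^nq_t\ \le\ \frac{e^p}{2}(1+p+\|u\|)\,d\,e^D\log(1+np).
\]
\end{theorem}

\begin{proof}
We telescope Bregman divergences, in the manner of \citet{AW}. Put $\cD_t(u,\theta)=F_t(u)-F_t(\theta)-\nabla F_t(\theta)^T(u-\theta)$. Expanding the definitions gives
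\[
\cD_t(u,\tth_{t+1})-\cD_{t-1}(u,\tth_t)=\ell_t(u)-\ell_t(\tth_t)+\cD_t(\tth_t,\tth_{t+1})+\Delta_t^T(\tth_t-u).
\]
Summing over $t$, we obtain the identity
\begin{equation}\label{eq:identity}
R_n(u)=\frac{\|u\|^2}{2p}-\cD_n(u,\tth_{n+1})+\sum_{t=1}^n\Big(\cD_t(\tth_t,\tth_{t+1})+\Delta_t^T(\tth_t-u)\Big).
\end{equation}
Since $\|\delta_t\|\le p$, we have $\cD_t(\tth_t,\tth_{t+1})\le e^pq_t/2$. The last term is handled by the following lemma, proved in Appendix~\ref{app:sos}.

\begin{lemma}\label{lem:res}
We have $\Delta_t=\sum_{s\le t}a_{s,t}X_s$, where $a_{s,t}=\frac12\sigma''(\zeta_{s,t})(X_s^T\delta_t)^2$ for some $\zeta_{s,t}$ between $\tth_t^TX_s$ and $\tth_{t+1}^TX_s$. In particular,
\[
|a_{s,t}|\le\frac{e^p}{2}\sigma'(\tth_t^TX_s)(X_s^T\delta_t)^2,\qquad \|\Delta_t\|\le\sum_{s\le t}|a_{s,t}|\le\frac{e^p}{2}q_t.
\]
\end{lemma}

As $\zeta\sigma''(\zeta)\le0$ for all $\zeta$, we have $a_{s,t}\,\tth_t^TX_s\le p|a_{s,t}|$. Hence $\Delta_t^T(\tth_t-u)\le(p+\|u\|)e^pq_t/2$, which proves the first inequality. The second one follows from the next lemma, also proved in Appendix~\ref{app:sos}.

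\begin{lemma}\label{lem:pot}
Let $A\ge0$. The sum of $q_t$ over the times $t\le n$ such that $\max_{s\le t}|\tth_t^TX_s|\le A$ is at most $de^A\log(1+p\sum_{t\le n}\|X_t\|^2)$.
\end{lemma}
Taking $A=D$ completes the proof.
\end{proof}

\section{The critical radius}\label{sec:radius}

\subsection{Discussion of the boundedness assumption}

Theorem~\ref{thm:regret} still refers to the trajectory of SOS, whereas $B$-boundedness is a property of the data and the penalty. It suffices for FTL. Indeed, the regret of FTL is at most $\|u\|^2/(2p)+\sum_t\nabla\ell_t(\theta_t^*)^T(\theta_t^*-\theta_{t+1}^*)$ by the usual be-the-leader argument, and the proof of Lemma~\ref{lem:pot} bounds this sum by $de^B\log(1+np)$. We therefore define the \emph{critical radius}
\[
B_d(p)=\sup\Big\{B\ge0:\ \sup_t\|\tth_t\|<\infty\text{ on every $B$-bounded sequence in }\R^d\Big\}.
\]
By Theorem~\ref{thm:regret}, SOS has logarithmic regret on each $B$-bounded sequence when $B<B_d(p)$.

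\subsection{Adversarial data}

\begin{theorem}\label{thm:main}
There are constants $C_d\ge1$, depending only on $d$, and $p_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] Let $B\ge1$ and $C_dB^{d+1}e^Bp\le1$. On every $B$-bounded sequence in $\R^d$, for all $n$ and $u$,
\[
\|\tth_n-\theta_n^*\|\le C_dB^{d+1}e^Bp,\qquad R_n(u)\le\frac{\|u\|^2}{2p}+4(2+\|u\|)\,d\,e^B\log(1+np).
\]
\item[(ii)] Let $p\le p_0$ and $B=\log(1/p)+9\log\log(1/p)$. There are an infinite $B$-bounded sequence in $\R^2$, a vector $u$ with $\|u\|\le B$, and $c_p>0$ such that, for all large $n$,
\[
\|\tth_n\|\ge c_p\log n,\qquad R_n(u)\ge c_p\frac{\sqrt n}{(\log n)^{5/2}}.
\]
\end{enumerate}
\end{theorem}

By the scaling property, (ii) extends to every $p>p_0$, with the radius for $p_0$ multiplied by $\sqrt{p/p_0}$. A planar sequence can also be embedded in $\R^d$. We deduce the following.

\begin{corollary}
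Let $d\ge2$. Then $B_d(p)<\infty$ for every $p>0$, and for $p$ small enough
\[
-(d+1)\log\log\frac1p-\log C_d\ \le\ B_d(p)-\log\frac1p\ \le\ 9\log\log\frac1p .
\]
\end{corollary}

The restriction on the dimension is needed, as we prove in Appendix~\ref{app:other}.

\begin{proposition}\label{prop:one}
We have $B_1(p)=\infty$ for every $p>0$.
\end{proposition}

\subsection{Stationary data}

On stochastic data no tuning is required, and the accumulated error can be computed. Let $(X_t,y_t)$ be stationary and ergodic, with marginal law that of $(X,y)$. Assume that the classes overlap: $\mathbb P(y\,v^TX<0)>0$ for every $v\ne0$. Then $\mathcal L(\theta)=\E[\ell_1(\theta)]$ is coercive and has a positive definite Hessian. Let $\theta_\infty$ be its minimizer, and put $J=\nabla^2\mathcal L(\theta_\infty)$ and $\Gamma=\E[\nabla\ell_1(\theta_\infty)\nabla\ell_1(\theta_\infty)^T]$.

\begin{theorem}\label{thm:stat}
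For every $p>0$, almost surely, $\tth_n\to\theta_\infty$ and
\[
\frac{n}{\log n}(\tth_n-\theta_n^*)\longrightarrow\frac12J^{-1}\,\E\big[\sigma''(\theta_\infty^TX)\,(X^TJ^{-1}\Gamma J^{-1}X)\,X\big].
\]
If the logistic model is well specified, the limit equals $J^{-1}\nabla\big(\tfrac12\log\det\nabla^2\mathcal L\big)(\theta_\infty)$.
\end{theorem}

The proof is in Appendix~\ref{app:other}. The last vector, divided by $n$, is the leading shift produced by penalizing the likelihood with Jeffreys' prior. \citet{Firth} showed that this shift cancels the first-order bias of maximum likelihood. SOS applies it $\log n$ times.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The three lemmas stated in this section are proved in Appendix~\ref{app:main}.

\subsection{Following the leader below the critical radius}

Here $C$ denotes constants that depend only on $d$. We prove the bound on the distance by induction. The regret bound then follows from Theorem~\ref{thm:regret}, with $p\le1$ and $D\le B+1$.

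Suppose that $\|\tth_t\|\le B+1$ for $t\le n$, so that $\|\tth_{n+1}\|\le B+2$. Put $\kappa=\sigma'(B+2)$. Let $\bar H$ be the average of $\nabla^2F_n$ on the segment from $\theta^*_{n+1}$ to $\tth_{n+1}$. Then
\[
\tth_{n+1}-\theta_{n+1}^*=\bar H^{-1}\sum_{t\le n}\Delta_t,\qquad \bar H\succcurlyeq \frac Ip+\kappa\sum_{s\le n}X_sX_s^T.
\]
For any real numbers $b_s$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:two}
\Big\|\bar H^{-1}\sum_{s\le n}b_sX_s\Big\|\le\min\Big\{p\sum_s|b_s|,\ \Big(\frac p\kappa\sum_sb_s^2\Big)^{1/2}\Big\}.
\end{equation}

Cover the ball of radius $B+1$ by at most $(5B)^d$ unit balls centred in it. Assign each $t\le n$ to one ball that contains $\tth_t$. Fix a ball, with centre $\bar\theta$ and set of times $T$. By Lemma~\ref{lem:res},
\[
\sum_{t\in T}\Delta_t=\sum_{s\le n}a_sX_s,\qquad a_s=\sum_{t\in T,\ t\ge s}a_{s,t}.
\]
The main point is that $a_s$ can be bounded independently of $n$. This comes from the following Hardy inequality.

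\begin{lemma}\label{lem:hardy}
Let $\lambda>0$ and $x_1,\ldots,x_n\in\R^d$ with $\|x_t\|^2\le\lambda$. For arbitrary weights $w_{s,t}\in[1/e,e]$, put
\[
G_t=\lambda I+\sum_{s\le t}x_sx_s^T,\qquad \hat G_t=\lambda I+\sum_{s\le t}w_{s,t}x_sx_s^T.
\]
Then $\sum_{t=t_0}^n(v^T\hat G_t^{-1}x_t)^2\le C\,v^TG_{t_0}^{-1}v$ for all $v\in\R^d$ and $1\le t_0\le n$.
\end{lemma}

For weights that do not depend on $t$, such a bound follows by telescoping the Sherman--Morrison formula. That argument does not apply to SOS, which changes all the weights at each step.

We take $\lambda=1/p$, $w_s=\sigma'(\bar\theta^TX_s)\in[\kappa,1/4]$ and $x_s=\sqrt{w_s}X_s$. We choose $w_{s,t}=\sigma'(\tth_t^TX_s)/w_s$ if $t\in T$, and $w_{s,t}=1$ otherwise. For $t\in T$ we have $\hat G_t=H_t$, hence $(X_s^T\delta_t)^2\le\kappa^{-1}(X_s^T\hat G_t^{-1}x_t)^2$. Lemma~\ref{lem:res} and Lemma~\ref{lem:hardy}, with $v=X_s$ and $t_0=s$, yield
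\[
|a_s|\le C\kappa^{-1}w_s\nu_s,\qquad\text{where }\nu_s=X_s^TG_s^{-1}X_s.
\]
The sum of the $w_s\nu_s$ may grow like $\log n$, but a truncated version of it does not.

\begin{lemma}\label{lem:trunc}
For every $\Lambda>0$, we have $\sum_{s\le n}w_s\nu_s\min(1,\Lambda\nu_s)\le2d\log(1+\Lambda p)$.
\end{lemma}

With $\Lambda=1/(\kappa p)$ the right-hand side is at most $CB$. Therefore
\[
\sum_{s:\,\nu_s>\kappa p}|a_s|\le\frac{CB}{\kappa},\qquad
\sum_{s:\,\nu_s\le\kappa p}a_s^2\le\frac{C}{\kappa^2}\sum_{s:\,\nu_s\le\kappa p}w_s\nu_s^2\le\frac{CBp}{\kappa}.
\]
We apply the first bound in \eqref{eq:two} to the first group of indices and the second bound to the second group. This gives $\|\bar H^{-1}\sum_{t\in T}\Delta_t\|\le CBp/\kappa$. Summing over the balls, we get $\|\tth_{n+1}-\theta_{n+1}^*\|\le CB^{d+1}e^Bp$. We let $C_d\ge1$ be this last constant. Then $\|\tth_{n+1}\|\le B+1$, which closes the induction and proves (i).

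\subsection{Construction of a divergent sequence}

We first describe the idea. By Lemma~\ref{lem:res}, an old covariate $v$ with $\tth_t^Tv=-1$ adds a positive multiple of $v$ to the residual whenever the iterate makes a large step along $\pm v$. This increment is nearly orthogonal to $\tth_t$, and never points outwards. However, if the iterate alternates between two sides of an axis, the increments add up along that axis, as for a boat tacking upwind. The large steps are caused by misclassified observations. These have almost no curvature at $\tth_t$, but enough at $\theta_t^*$ to hold the leader in place.

Between large steps we move the iterate with very small covariates. Frequent small covariates and rare misclassified ones are also the ingredients of the lower bounds of \citet{HKL}. We need the following exact form of control.

\begin{lemma}\label{lem:steer}
Let $p,\eta\in(0,1]$ and $A\ge1$. Suppose that the current iterate $\theta$ and a target $\theta'$ have norm at most $A$. Suppose also that the Hessian of the current objective is at most $2I/p$ on $[\theta,\theta']$. Then there are $\lceil576A^3/(p^2\eta)\rceil$ further observations that move SOS along this segment exactly to $\theta'$. Over these steps, $\sum\|X_t\|^2\le\eta$ and $\sum\|\Delta_t\|\le\eta/A$.
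\end{lemma}

We call this operation \emph{steering}. Until the end of Section~\ref{sec:proof}, $p$ is small enough and the constants in $O(\cdot)$ and $\asymp$ are universal. Those in $O_p(\cdot)$ may depend on $p$. Put
\[
L=\log(1/p),\qquad\eps=L^{-1/2},\qquad c=\sqrt{1-\eps^2},\qquad k^\pm=(c,\pm\eps),\qquad v^\pm=(\eps,\mp c).
\]
Note that $p$ is smaller than any fixed power of $\eps$. We call the unit vectors $k^\pm$ \emph{keels} and the unit vectors $v^\pm$ \emph{sails}. They satisfy
\[
(v^\pm)^Tk^\pm=0,\qquad(v^\pm)^Tk^\mp=2c\eps,\qquad(k^+)^Tk^-=1-2\eps^2,\qquad v^++v^-=2\eps\be_1,
\]
where $\be_1=(1,0)$. Recalling that $\sigma''(-1)>0$, we define
\begin{gather*}
N=\lceil\eps^4/p\rceil,\qquad\beta=2\sigma''(-1)Nc^2\eps^2p^2\asymp p\eps^6,\qquad\gamma=2\eps\beta\asymp p\eps^7,\qquad\tau_m=p\gamma m,\\
K_0=-\log(\gamma\eps^{10})=L+\tfrac{17}2\log L+O(1),\qquad K_m=K_0+3\log(1+\eps\tau_m),\qquad\vartheta_m^\pm=K_mk^\pm-v^\pm.
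\end{gather*}
The sequence is made of rounds.
\begin{itemize}
\item \emph{Round $0$.} Present $N$ copies of $(v^+,1)$ and $N$ copies of $(v^-,1)$, then steer to $\vartheta_0^-$.
\item \emph{Round $m\ge1$.} Steer to $\vartheta_m^+$ and present $(k^-,-1)$. Then steer to $\vartheta_m^-$ and present $(k^+,-1)$.
\end{itemize}
In round $m$ we steer with $A=K_m+3$. The $j$-th steering overall uses $\eta_j$ proportional to $1/(j\log^2(j+1))$, normalized by $\sum_j\eta_j=1$. Thus all the steering steps together satisfy $\sum\|X_t\|^2\le1$ and $\sum\|\Delta_t\|\le1$.

We check that Lemma~\ref{lem:steer} applies. Sails and steering covariates contribute $O(N)=O(\eps^4/p)$ to the Hessian at any point, which settles round $0$. In round $m\ge1$, the iterates and the steering segments lie in the convex set $\mathcal R_m$ of points at distance at most $3$ from $[K_mk^-,K_mk^+]$. For $\theta\in\mathcal R_m$,
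\begin{equation}\label{eq:margin}
\theta^Tk^\pm\ge(1-2\eps^2)K_m-3\ge K_0+2\log(1+\eps\tau_m)-O(1).
\end{equation}
At most $2m=2\tau_m/(p\gamma)$ keels have been presented, and $\sigma'(z)\le e^{-z}$. Hence
\begin{equation}\label{eq:keels}
\sum_{\text{keels }s}\sigma'(\theta^TX_s)=O\Big(\frac{\eps^9}{p(1+\eps\tau_m)}\Big),\qquad\theta\in\mathcal R_m.
\end{equation}
So the Hessian is $(I+O(\eps^4))/p$ on $\mathcal R_m$ throughout round $m$, and the sequence is well defined.

Now let $t$ be a time at which the keel $k^\mp$ is presented, so that $\tth_t=\vartheta_m^\pm$. By \eqref{eq:margin} and the estimate of the Hessian,
\begin{equation}\label{eq:step}
\delta_t=-p\big(k^\mp+O(\eps^4)\big),\qquad(v^\pm)^T\delta_t=-2c\eps p\big(1+O(\eps^3)\big).
\end{equation}
We evaluate $\Delta_t$ with Lemma~\ref{lem:res}. Since $\tth_t^Tv^\pm=-1$, the $N$ copies of $v^\pm$ contribute $\beta(1+O(\eps^3))v^\pm$. Since $\tth_t^Tv^\mp\ge2c\eps K_m-1\ge1/\eps$, the copies of $v^\mp$ contribute $O(Np^2e^{-1/\eps})$. The keels contribute $O(p\eps^9)$ by \eqref{eq:keels}, and the steering covariates contribute $O(p^2)$. Therefore
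\begin{equation}\label{eq:pump}
\Delta_t=\beta v^\pm+O(p\eps^9).
\end{equation}
Write $z_s=\tth_t^TX_s$. We use $|z_s|\sigma'(z_s)\le1$ for sails and steering covariates. For keels we use \eqref{eq:keels} and $|z_s|\le K_m+1=O(\eps^{-2}(1+\eps\tau_m))$. This gives
\begin{equation}\label{eq:orth}
|\Delta_t^T\tth_t|=O\Big(p^2\sum_{s\le t}|z_s|\sigma'(z_s)\|X_s\|^2\Big)=O(p\eps^4).
\end{equation}
By \eqref{eq:pump}, the two keels of a round add $\gamma(\be_1+O(\eps^2))$ to the residual. The first $2N$ steps add $O(Np)=O(1)$, and the steering steps add at most $1$ in norm. So at every time of round $m\ge0$,
\begin{equation}\label{eq:S}
pS_t=\tau_m\big(\be_1+O(\eps^2)\big)+O(p).
\end{equation}

\subsection{Bounding the leaders}

In round $0$, \eqref{eq:basic} and \eqref{eq:S} give $\|\theta_t^*\|\le K_0+O(1)$. Fix a time $t$ in round $m\ge1$. Write $\tau=\tau_m$ and
\[
\theta_t^*=(\alpha,\omega),\qquad\mu_\pm=pm\,\sigma(-\theta_t^{*T}k^\pm),\qquad\mu=\mu_++\mu_-.
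\]
Since $\nabla F_{t-1}(\theta_t^*)=0$, we have
\[
pS_t=\tth_t-\theta_t^*+p\sum_{s<t}\big(\sigma(-\theta_t^{*T}X_s)-\sigma(-\tth_t^TX_s)\big)X_s.
\]
In the last term, the sails contribute $O(pN)=O(1)$. The steering covariates contribute $O(p\|\tth_t-\theta_t^*\|)=O(p(1+\tau))$, by \eqref{eq:basic} and \eqref{eq:S}. Each keel has appeared $m-1$ or $m$ times, so by \eqref{eq:margin} the keels contribute $\mu_+k^++\mu_-k^-+O(1)$. It follows that
\[
\theta_t^*-\mu_+k^+-\mu_-k^-=\tth_t-\tau\be_1+O(1+\eps^2\tau).
\]
We take coordinates, using $\tth_t\in\mathcal R_m$, $K_m=K_0+O(\eps\tau)$ and $K_0=O(\eps^{-2})$. As $\mu_--\mu_+$ has the sign of $\omega$, we get
\begin{align}
\alpha&=c\mu+K_0-\tau+O(1+\eps\tau),\label{eq:alpha}\\
|\omega|+\eps|\mu_--\mu_+|&=O(1/\eps+\eps^2\tau).\label{eq:omega}
\end{align}

First, $\alpha>0$. Otherwise one of the numbers $\theta_t^{*T}k^\pm$ is nonpositive, so $\mu\ge pm/2=\tau/(2\gamma)$. Then \eqref{eq:alpha} gives $\alpha\ge K_0-O(1)>0$, a contradiction.

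Second, $|\omega|=O(1/\eps)$. Indeed, suppose that $\eps|\omega|\ge1$. Since $\alpha>0$,
\[
\frac{\min(\mu_+,\mu_-)}{\max(\mu_+,\mu_-)}\le\frac{1+e^{c\alpha-1}}{1+e^{c\alpha+1}}\le\frac1e,
\]
so $|\mu_--\mu_+|\ge\mu/3$. Moreover \eqref{eq:alpha} and $\alpha>0$ give $\mu\ge\tau/2-O(\eps^{-2})$. Then \eqref{eq:omega} yields $|\omega|\le O(1/\eps+\eps^2\tau)-\eps\tau/6\le O(1/\eps)$.

Third, $\alpha\le K_0+O(1)$. Indeed, if $\alpha\ge K_0$, then $\mu\le2pm\,e^{-cK_0+\eps|\omega|}=O(\eps^{10}\tau)$. In that case \eqref{eq:alpha} reads $\alpha=K_0+O(1)-(1-O(\eps))\tau$.

Altogether $\|\theta_t^*\|^2\le(K_0+O(1))^2+O(L)$. Hence $\|\theta_t^*\|\le K_0+O(1)\le L+9\log L$, and the sequence is $B$-bounded.

\subsection{Bounding the regret from below}

Take $u=(L+5)\be_1/c$, so that $\|u\|\le K_0\le B$ and $u^Tk^\pm=L+5$. Let $n$ belong to round $m\ge2$. We use \eqref{eq:identity} together with $\cD_t(\tth_t,\tth_{t+1})\ge\|\delta_t\|^2/(2p)$.

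At a keel, $|\Delta_t^Tu|=O(L\beta)=O(p\eps^4)$ by \eqref{eq:pump}. With \eqref{eq:step} and \eqref{eq:orth}, the corresponding term of the sum in \eqref{eq:identity} is at least $p/2-O(p\eps^4)\ge p/4$. There are at least $2(m-1)$ such terms. The $j$-th steering contributes at least $-2\eta_j$, and the first $2N$ steps contribute $O_p(1)$.

It remains to bound $\cD_n(u,\tth_{n+1})$. The penalty, the sails and the steering covariates contribute at most $\|u-\tth_{n+1}\|^2/p=O_p(\log^2m)$. For a keel $X_s$, we have $z=\tth_{n+1}^TX_s\ge L+5$ by \eqref{eq:margin}. Its contribution is
\[
\int_{L+5}^z(r-L-5)\,\sigma'(r)\,dr\le\int_{L+5}^\infty(r-L-5)\,e^{-r}dr=pe^{-5}.
\]
Therefore, for large $m$,
\[
R_n(u)\ge\frac{p(m-1)}2-2e^{-5}pm-O_p(\log^2m)\ge\frac{pm}4.
\]
By Lemma~\ref{lem:steer}, round $m$ has length $O_p(m\log^5m)$. Thus $m\le n=O_p(m^2\log^5m)$, which gives the regret bound in (ii). Finally $\|\tth_n\|\ge cK_m-3$, which is of order $\log n$. \qed

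\section{Conclusion and future work}\label{sec:concl}

The three algorithms are separated by the radius of the leaders up to which they keep a logarithmic regret. It is zero for the EKF and infinite for FTL. For SOS in dimension $d\ge2$, it is asymptotic to $\log(1/p)$. This measures what is gained by re-evaluating the Hessian, and what is lost by never re-evaluating the gradient.

We have not identified the second-order term of $B_d(p)$. Our lower estimate depends on $d$ through a covering argument and through Lemma~\ref{lem:hardy}, and we do not know whether a condition polynomial in $d$ suffices. We also do not know the worst-case regret above the critical radius, which lies between $n^{1/2-o(1)}$ and $O(n)$ in the setting of Theorem~\ref{thm:main}(ii).

\appendix

\section{Details for Section~\ref{sec:sos}}\label{app:sos}

\begin{proof}[Proof of Proposition~\ref{prop:ekf}]
Use a constant covariate $r\in(0,1]$ such that $pr^2\le Br\le1$. By scaling, we may then assume that $X_t=1$ and $p\le B\le1$. Present $2k$ alternating labels $+1,-1,\ldots$, followed by $j=\lfloor Bk/2\rfloor$ labels $+1$, and put $n=2k+j$. The leaders lie in $[0,p/2]$ during the first phase and in $[0,\log(1+j/k)]$ during the second. So the sequence is $B$-bounded.

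Let $h_t=1/p+\sum_{s\le t}\sigma'(\hat\theta_s)$ and $m_t=h_{t-1}\hat\theta_t$. The EKF recursion reads
\[
m_{t+1}=m_t-g(\hat\theta_t)+y_t/2,\qquad g(z)=\sigma(z)-\tfrac12-z\sigma'(z).
\]
Since $0\le g(z)/z\le1/4\le h_{t-1}$, the number $m_t-g(\hat\theta_t)$ lies between $0$ and $m_t$. For $t\le2k+1$, $m_t$ therefore alternates between $[-1/2,0]$ and $[0,1/2]$. Hence $|\hat\theta_t|\le p/2$, $h_t\ge t/6$ and $\hat\theta_t=O(1/t)$ for these $t$. From time $2k+2$ on, $\hat\theta_t$ is nonnegative, increasing and at most $3j/(2k)\le B$. Each step of the second phase adds at least $\sigma(-1)/(1/p+k)$. So $u=\hat\theta_{n+1}$ is bounded away from $0$ as $k\to\infty$.

The update gives $\ell_t'(\hat\theta_t)(\hat\theta_t-u)\ge\frac{h_t}2\big((\hat\theta_t-u)^2-(\hat\theta_{t+1}-u)^2\big)$. Summing by parts and using Taylor's formula for $\ell_t(u)$, we find
\[
\sum_{t=1}^n\big(\ell_t(\hat\theta_t)-\ell_t(u)\big)\ge\sum_{t=1}^n\int_{\hat\theta_t}^u(u-z)\big(\sigma'(\hat\theta_t)-\sigma'(z)\big)\,dz.
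\]
The terms with $t\ge2k+2$ are nonnegative, because $\sigma'$ decreases on $[0,u]$. The others add up to $2k\int_0^u(u-z)(\frac14-\sigma'(z))\,dz+O(\log k)$, which is at least $c_0n$ for large $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:res}]
We have $\nabla F_t(\tth_t)=S_t+\nabla\ell_t(\tth_t)=S_t-H_t\delta_t$. Hence
\[
\Delta_t=\nabla F_t(\tth_{t+1})-\nabla F_t(\tth_t)-H_t\delta_t=\sum_{s\le t}\big(\sigma(\tth_{t+1}^TX_s)-\sigma(\tth_t^TX_s)-\sigma'(\tth_t^TX_s)X_s^T\delta_t\big)X_s.
\]
Taylor's formula gives the expression of $a_{s,t}$. The bounds follow from $|\sigma''(\zeta_{s,t})|\le e^p\sigma'(\tth_t^TX_s)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
Let $V_t=I/p+\sigma'(A)\sum_{s\le t}X_sX_s^T$. At the times considered, $H_t\succcurlyeq V_t$. Since $\sigma(A)^2=e^A\sigma'(A)$,
\[
q_t\le e^A\sigma'(A)X_t^TV_t^{-1}X_t=e^A\Big(1-\frac{\det V_{t-1}}{\det V_t}\Big)\le e^A\log\frac{\det V_t}{\det V_{t-1}}.
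\]
The equality is Lemma~11.11 of \citet{CBL}. The last expression is nonnegative for every $t$, and its sum over $t\le n$ is $e^A\log\det(pV_n)$.
\end{proof}

\section{Details for the proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:hardy}]
We combine recursive residuals \citep{BDE} with a dyadic form of the scalar weighted Hardy inequality \citep{Muck}, one column of the design at a time.

\emph{Step 1: orthogonalization.} Put $x_{1-i}=\sqrt\lambda\,\be_i$ and $w_{1-i,t}=1$ for $1\le i\le d$. We work in the Euclidean space with coordinates indexed by $\{1-d,\ldots,n\}$ and canonical basis $(\mathbf 1_s)$. Absolute values and inequalities between vectors are meant coordinatewise. For $0\le t\le n$, let $Z_t$ be the matrix whose row $s$ is $x_s^T$ if $s\le t$ and zero otherwise. Thus $G_t=Z_t^TZ_t$.

Let $\Pi_i^t$ be the orthogonal projection onto the span of the first $i-1$ columns of $Z_t$. Define
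\[
r_i^t=(I-\Pi_i^t)Z_t\be_i,\qquad\phi_i^t=\frac{r_i^t}{\|r_i^t\|},\qquad\psi_i^t=(I-\Pi_i^t)\mathbf 1_t=\mathbf 1_t-\sum_{j<i}\phi_j^t(t)\,\phi_j^t.
\]
Then $\|r_i^0\|^2=\lambda$. For $t\ge1$, the assumption $\|x_t\|^2\le\lambda$ gives $1\ge\|\psi_i^t\|^2\ge1-x_t^TG_t^{-1}x_t\ge1/2$.

Write $r_i^{t-1}=Z_{t-1}b$ with $b\in\be_i+\mathrm{span}(\be_1,\ldots,\be_{i-1})$, and put $\alpha_{i,t}=x_t^Tb$. Then $Z_tb=r_i^{t-1}+\alpha_{i,t}\mathbf 1_t$. The vector $r_i^{t-1}$ is orthogonal to $\mathbf 1_t$ and to the first $i-1$ columns of $Z_t$. Applying $I-\Pi_i^t$, we obtain the orthogonal decomposition
\[
r_i^t=r_i^{t-1}+\alpha_{i,t}\psi_i^t.
\]
In particular $\|r_i^t\|$ is nondecreasing in $t$, and $|r_i^t(t)|\le|\alpha_{i,t}|$.

For $k\ge0$, let $I_{i,k}$ be the interval of times $t\ge1$ such that $2^k\lambda\le\|r_i^t\|^2<2^{k+1}\lambda$. For $t\in I_{i,k}$,
\begin{equation}\label{eq:envelope}
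\sum_{s=1}^t\alpha_{i,s}^2\le2^{k+2}\lambda,\qquad|\phi_i^t|\le(2^k\lambda)^{-1/2}\Big(|r_i^0|+\sum_{s=1}^t|\alpha_{i,s}|\,|\psi_i^s|\Big).
\end{equation}
For a nonnegative sequence $(\mu_t)$, put $[\mu_t]_i=\max_k\sum_{t\in I_{i,k}}\mu_t$. The first part of \eqref{eq:envelope} gives
\begin{equation}\label{eq:diag}
[\phi_i^t(t)^2]_i\le4.
\end{equation}

\emph{Step 2: induction on the column.} We prove the following statements for $i=1,\ldots,d$.
\begin{enumerate}
\item[(a)] The operator $T_i:\xi\mapsto(\langle|\psi_i^s|,\xi\rangle)_{1\le s\le n}$ has norm at most $C$.
\item[(b)] For all $\mu\ge0$ and $\xi\ge0$, we have $\sum_t\mu_t\langle|\phi_i^t|,\xi\rangle^2\le C[\mu_t]_i\|\xi\|^2$.
\item[(c)] For each $k$, there is a vector $\xi_{i,k}\ge0$ of norm at most $C$ such that $|\phi_i^t|\le\xi_{i,k}$ for all $t\in I_{i,k}$.
\end{enumerate}
We have $|\psi_i^s|\le\mathbf 1_s+\sum_{j<i}|\phi_j^s(s)|\,|\phi_j^s|$. So (a) follows from \eqref{eq:diag} and from (b) for the indices $j<i$.

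To prove (b), let $b_l$ be the norm of the restriction of $T_i\xi$ to $I_{i,l}$. By \eqref{eq:envelope} and the Cauchy--Schwarz inequality on each interval,
\[
\langle|\phi_i^t|,\xi\rangle\le2^{-k/2}\|\xi\|+2\sum_{l\le k}2^{-(k-l)/2}b_l,\qquad t\in I_{i,k}.
\]
By (a), $\sum_lb_l^2\le C\|\xi\|^2$. Young's convolution inequality shows that the squares of the right-hand sides sum over $k$ to at most $C\|\xi\|^2$. This proves (b).

For (c), take the bound on $|\phi_i^t|$ in \eqref{eq:envelope} at $t=\max I_{i,k}$. The sum appearing there is the image under $T_i^T$ of a vector of squared norm at most $2^{k+2}\lambda$, so (a) bounds its norm.

\emph{Step 3: passing from one column to another.} Put $\chi_{ij}(t)=\langle|\phi_i^t|,|\phi_j^t|\rangle\le1$. On $I_{i,k}$ we have $\chi_{ij}(t)\le\langle|\phi_j^t|,\xi_{i,k}\rangle$. So (b) for $j$ and (c) for $i$ give
\begin{equation}\label{eq:transfer}
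[\chi_{ij}(t)^2\mu_t]_i\le C[\mu_t]_j\qquad\text{for all }i,j\text{ and }\mu\ge0.
\end{equation}

\emph{Step 4: inserting the weights.} Let $M_t$ be the $d\times d$ matrix with entries $\sum_{s\le t}w_{s,t}\phi_i^t(s)\phi_j^t(s)$. Then $M_t\succcurlyeq I/e$ and $|(M_t)_{ij}|\le e\,\chi_{ij}(t)$. By Cramer's rule,
\[
|(M_t^{-1})_{ij}|\le e^d\sum_{\pi:\,\pi(j)=i}\ \prod_{l\ne j}|(M_t)_{l,\pi(l)}|\le C\sum_{i=i_0,i_1,\ldots,i_m=j}\ \prod_{l=1}^m\chi_{i_{l-1}i_l}(t).
\]
The first sum is over permutations. The second is over paths without repeated indices, and is obtained by keeping the cycle of $\pi$ through $j$; if $i=j$, it equals $1$. Starting from \eqref{eq:diag} and applying \eqref{eq:transfer} backwards along each path, we get
\begin{equation}\label{eq:paths}
\big[(M_t^{-1})_{ij}^2\,\phi_j^t(t)^2\big]_i\le C.
\end{equation}
Finally let $\xi=Z_{t_0}G_{t_0}^{-1}v$. Then $\|\xi\|^2=v^TG_{t_0}^{-1}v$, and $v=Z_t^T\xi$ for $t\ge t_0$. Also $x_t=Z_t^T\mathbf 1_t$. Since the $\phi_i^t$ form a basis of the range of $Z_t$,
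\[
v^T\hat G_t^{-1}x_t=\xi^TZ_t\hat G_t^{-1}Z_t^T\mathbf 1_t=\sum_{i,j}\langle\phi_i^t,\xi\rangle\,(M_t^{-1})_{ij}\,\phi_j^t(t),\qquad t\ge t_0.
\]
By \eqref{eq:paths} and (b) applied to $|\xi|$, each of the $d^2$ terms has a sum of squares over $t$ at most $C\|\xi\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
The function $f(g)=\log(1+\Lambda/g)$ is convex and positive on $(0,\infty)$. Hence $\Psi(G)=\operatorname{tr}f(G)$ is convex and positive on positive definite matrices. We have $-f'(g)=h(1/g)$, where $h(z)=\Lambda z^2/(1+\Lambda z)$ is convex and $h(0)=0$. Therefore
\[
\Psi(G_{s-1})-\Psi(G_s)\ge w_sX_s^Th(G_s^{-1})X_s\ge w_sh(\nu_s)\ge\tfrac12w_s\nu_s\min(1,\Lambda\nu_s).
\]
The second inequality is Jensen's in an eigenbasis of $G_s$, with the missing mass $1-\|X_s\|^2$ placed at $0$. We sum over $s$ and use $\Psi(G_0)=d\log(1+\Lambda p)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
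Let $M=\lceil576A^3/(p^2\eta)\rceil$ and $\delta=(\theta'-\theta)/M$, so that $\|\delta\|\le2A/M$. We construct $M$ successive observations with label $1$ and norm at most $24A/(pM)$, each of which produces the step $\delta$. Their squared norms then sum to at most $\eta$.

Let $\vartheta$ be the current iterate and $H$ the Hessian at $\vartheta$ of the current objective. By induction $H\preccurlyeq2I/p+\eta I\preccurlyeq3I/p$. Try $X=\rho H\delta$ with $\rho\in[0,4]$, which obeys the norm bound. The step equals $\delta$ when $(H+\sigma'(\vartheta^TX)XX^T)\delta=\sigma(-\vartheta^TX)X$, and this holds as soon as
\[
1+\rho^2\sigma'(\vartheta^TX)\,\delta^TH\delta=\rho\,\sigma(-\vartheta^TX).
\]
At $\rho=0$ the left side is the larger. At $\rho=4$ it is at most $1+48A^2/(pM^2)<1.1$, while the right side exceeds $1.9$ because $|\vartheta^TX|\le1/24$. A solution exists by continuity.

For these steps $q_t\le\|X\|\,\|\delta\|\le48A^2/(pM^2)$. Lemma~\ref{lem:res} gives $\sum\|\Delta_t\|\le24eA^2/(pM)\le\eta/A$.
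\end{proof}

\section{Proofs of Proposition~\ref{prop:one} and Theorem~\ref{thm:stat}}\label{app:other}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Consider a $B$-bounded sequence in $\R$ and put $V_t=\sum_{s<t}X_s^2$. If $|\tth_t|>B+p$, then $S_t$ and $\tth_{t+1}$ have the sign of $\tth_t$. Lemma~\ref{lem:res} then gives $S_t\Delta_t\le0$, so $|S_{t+1}|\le\max(|S_t|,pe^p/2)$. The other steps are controlled by Lemma~\ref{lem:pot} with $A=B+p$. Hence $|S_t|\le C(1+\log(1+pV_t))$, where $C$ depends on $B$ and $p$.

If $|\tth_t|\ge B+1$, integrating $F_{t-1}''$ between $\theta_t^*$ and $\tth_t$ gives $|S_t|\ge(|\tth_t|-B)/p+\sigma'(B+1)V_t$. Thus
\[
|\tth_t|\le B+p\sup_{V\ge0}\big(C+C\log(1+pV)-\sigma'(B+1)V\big)<\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
All limits are almost sure. By the ergodic theorem and equicontinuity, $F_n/n$ and its first three derivatives converge locally uniformly to $\mathcal L$ and its derivatives.

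\emph{Step 1: $S_n=o(n)$.} By compactness, $a=\min_{\|v\|=1}\E[(-y\,v^TX)_+]$ is positive. Fix an integer $l$, and call $t$ good if
\[
\min_{\|v\|=1}\frac1l\sum_{s=t}^{t+l-1}(-y_sv^TX_s)_+\ge\frac a2.
\]
By the ergodic theorem, the other times have a density $\pi_l$, and $\pi_l\to0$ as $l\to\infty$. The loss $\ell_s$ is $1$-Lipschitz and satisfies $\ell_s(\theta)\ge(-y_s\theta^TX_s)_+$. So for good $t$,
\[
\frac a2\|\tth_t\|\le pl+\frac1l\sum_{s=t}^{t+l-1}\ell_s(\tth_s).
\]
Theorem~\ref{thm:regret} with $u=0$ and $q_t\le p$ shows that $\sum_{s\le n}\ell_s(\tth_s)=O(n)$. Hence the sum of $\|\tth_t\|$ over good $t\le n$ is at most $C_ln$ for some constant $C_l$. The times at which $\|\tth_t\|>A$ thus have upper density at most $\pi_l+C_l/A$. We use $q_t\le p$ at these times and Lemma~\ref{lem:pot} at the others, and obtain
\[
\limsup_n\frac1n\sum_{t\le n}q_t\le p(\pi_l+C_l/A).
\]
Letting $A\to\infty$ and then $l\to\infty$, we conclude from Lemma~\ref{lem:res} that $S_n=o(n)$.

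\emph{Step 2: convergence.} Fix $r>0$. For large $n$, the outward radial derivative of $F_n/n$ on the sphere $\|\theta-\theta_\infty\|=r$ exceeds a positive constant. By convexity, $\|\nabla F_n\|/n$ exceeds the same constant outside the sphere. So Step~1 gives $\tth_n\to\theta_\infty$, and likewise $\theta_n^*\to\theta_\infty$.

\emph{Step 3: the drift.} We now have $H_t/t\to J$. Hence $t\delta_t=-g_t+o(1)$, where $g_t=J^{-1}\nabla\ell_t(\theta_\infty)$ is bounded, stationary and ergodic. Put $\mathcal T(g)=\frac12\E[\sigma''(\theta_\infty^TX)(X^Tg)^2X]$ for $g\in\R^d$. In Lemma~\ref{lem:res}, $\zeta_{s,t}-\theta_\infty^TX_s\to0$ uniformly in $s\le t$. Therefore $t\Delta_t=\mathcal T(g_t)+o(1)$.

The Ces\`aro means of $\mathcal T(g_t)$ converge to $\E[\mathcal T(g_1)]$. Summation by parts gives $S_n/\log n\to\E[\mathcal T(g_1)]$. Since $S_n=n(J+o(1))(\tth_n-\theta_n^*)$ and $\E[g_1g_1^T]=J^{-1}\Gamma J^{-1}$, the stated limit follows. In the well-specified model $\Gamma=J$, and Jacobi's formula gives $\nabla\log\det\nabla^2\mathcal L(\theta_\infty)=\E[\sigma''(\theta_\infty^TX)(X^TJ^{-1}X)X]$.
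\end{proof}

\end{document}
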